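# Two Clients Suffice: Universality of Performative Federated Retraining under Contribution Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, a deployed model changes the data on which it is next trained. One mechanism is *contribution dynamics*: each client of a federated learning (FL) system serves fixed groups of users, and a group's share of the local data falls as its loss grows. With one client, gradient retraining descends a potential and approaches the performative stable points. This paper asks whether that guarantee survives federation. For least-squares regression with shares proportional to a nonincreasing function $w$ of the loss, we prove that it survives exactly when $w$ is exponential. For every other $w$, the averaged gradient can approximate any vector field up to scale, and finding an approximately stable point is PPAD-hard. For $w(x)=(x+c)^{-\beta}$ and any dimension $d\ge2$, the number of clients needed to approximate every field is exactly two if $\beta>1/2$ and exactly $d+1$ if $0<\beta\le1/2$. The case $\beta=1$ is a regression benchmark used to evaluate ProFL. For that benchmark we give an explicit two-client instance on which retraining fails to converge for every constant learning rate.

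## 1 Introduction

Federated learning trains one model by averaging updates from clients that keep their data local. When users react to the model, the local distributions depend on the parameters being trained. Performative prediction (PP) describes this feedback and distinguishes two solutions (Perdomo et al., 2020). A *performative stable* (PS) point is optimal for the data it induces. A *performative optimal* (PO) point minimizes the loss once the reaction is taken into account.

Zheng et al. (2024) proposed ProFL to target the PO point in FL. Their baseline is performative federated averaging (PFL; Jin et al., 2023), which they describe as converging to a possibly poor PS point. One of their benchmarks is regression with dynamic contribution. Client $i$ has two groups with fixed distributions and prediction errors $\ell_{i,1},\ell_{i,2}$, and the first group supplies the fraction

$$
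\nu_{i,1}(\theta)=\frac{\ell_{i,2}(\theta)+c}{\ell_{i,1}(\theta)+\ell_{i,2}(\theta)+2c} \tag{1}
$$

of its data. The server averages the clients with fixed weights.

The group fractions in this model respond to $\theta$, while the client weights do not. Each client's update is a gradient divided by that client's own normalizing factor, and an average of such updates need not descend any function. We ask which dynamics this averaging can produce. Under rule (1) it produces all of them, up to an arbitrarily small error and a change of time scale. If clients may have many groups, two clients are enough in every dimension.

### 1.1 Related Work

Perdomo et al. (2020) proved that retraining converges when the sensitivity of the distribution map is small relative to the conditioning of the loss. Li et al. (2022) and Jin et al. (2023) extended this to decentralized and federated learning and gave divergent instances beyond the threshold. Piliouras and Yu (2023) found chaos among competing learners. Anagnostides et al. (2026) proved that computing a stable point is PPAD-hard, while Farina and Perdomo (2026) showed that no-regret learning finds stable *mixtures* of models. The reduction of Anagnostides et al. writes the hard vector field directly into the distribution map. Here the response rule is fixed in advance, no group's distribution moves, and under (1) each client alone has a potential.

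Loss-dependent participation was studied by Hashimoto et al. (2018) and Zhang et al. (2019), and Dean et al. (2022) analyzed it with potential functions. Our single-client potential is the classical one behind iteratively reweighted least squares. The integrability of exponential shares is familiar from discrete choice (McFadden, 1981). Charles and Rush (2022) showed that multiple local steps can make federated updates non-conservative. The effect studied here already occurs with one local step.

Our results resemble the theorem of Sonnenschein (1973), Mantel (1974) and Debreu (1974) that aggregation erases the structure of individual demand. That theorem needs as many consumers as goods. Chiappori and Ekeland (1999) treated aggregation as the decomposition of a field into rescaled gradients, and Andrade et al. (2021) proved a universality theorem for learning in games. We adapt two known techniques: the ridge-function argument of Leshno et al. (1993), and the corrugations of Nash (1954) and Kuiper (1955). Chern et al. (2017) gave a related approximation of fluid velocity fields by Clebsch maps.

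### 1.2 Contributions

To our knowledge, the following results are new.

- **Classification of contribution rules.** We give a necessary and sufficient condition on a smooth rule for PFL to approach the stable set in every federation. Unlike the guarantee of Jin et al. (2023), it involves no bound on sensitivity. Every rule that fails the condition can emulate arbitrary dynamics (Theorem 1).
- **Exact number of clients.** For power-law retention, universality takes either $2$ or $d+1$ clients, with a transition at exponent $1/2$ (Theorem 2).
- **Independence from the performative risk.** Under (1), the performative risk and the PFL dynamics can be prescribed separately. The risk can be strongly convex while PFL stays away from every stable point (Theorem 3).
- **Hardness for each fixed rule.** Finding an approximately stable point is PPAD-hard for every rule that fails the condition (Theorem 4).

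## 2 System Model

### 2.1 Federated Performative Prediction Model

There are $N$ clients with fixed weights $\alpha_i>0$ summing to one. The model $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$. Group $k$ of client $i$ has a fixed distribution $D_{i,k}$ and risk $\ell_{i,k}(\theta)=\mathbb E_{D_{i,k}}[(\theta^\top X-Y)^2]$. Write $\ell_i=(\ell_{i,1},\dots,\ell_{i,K})$. A *contribution rule* $\nu$ maps $(0,\infty)^K$ to the probability simplex, and deploying $\theta$ induces

$$
D_i(\theta)=\sum_k\nu_k(\ell_i(\theta))\,D_{i,k}.
$$

The decoupled risk and the performative risk are

$$
\mathcal L(\theta;\theta')=\sum_i\alpha_i\sum_k\nu_k(\ell_i(\theta))\,\ell_{i,k}(\theta'),\qquad \mathcal L(\theta)=\mathcal L(\theta;\theta).
$$

A point $\theta\in\Theta$ is *$\varepsilon$-stable* if $\mathcal L(\theta;\theta)\le\min_{\theta'\in\Theta}\mathcal L(\theta;\theta')+\varepsilon$. The PS points are the $0$-stable points. The *retraining field* is

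$$
F=\sum_i\alpha_iF_i,\qquad F_i(\theta)=\sum_k\nu_k(\ell_i(\theta))\,\nabla\ell_{i,k}(\theta).
$$

### 2.2 Retention Model

A *retention rule* has the form

$$
\nu_k(x)=\frac{w(x_k)}{\sum_j w(x_j)},
$$

where $w$ is positive and nonincreasing. It is defined for any number of groups. Rule (1) is the case $K=2$ and $w(x)=1/(x+c)$, with $c\ge0$. We call $w$ *exponential* if $w'/w$ is constant, which includes constant $w$.

### 2.3 Research Objectives and Challenges

We want to know which fields $F$ a given rule can produce. Throughout, $\mathbb B\subset\mathbb R^d$ is a closed ball centered at the origin, and smooth means $C^\infty$.

**Definition 1.** A rule with $K$ groups is *universal* if the following holds. For all $d\ge2$, $\mathbb B$, integers $r\ge0$, smooth $G:\mathbb R^d\to\mathbb R^d$ and $\delta>0$, some federation and some $\lambda>0$ satisfy

$$
\|\lambda^{-1}F-G\|_{C^r(\mathbb B)}\le\delta. \tag{2}
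$$

**Definition 2.** For a retention function $w$, let $N^*(w,d)$ be the least $N$ such that, for all $\mathbb B$, $G$ and $\delta$, (2) can be met with $r=0$ by at most $N$ clients. Here each client may have any finite number of groups.

There are two difficulties. Client weights and group sizes are positive, so we must approximate within a cone rather than a linear span. Also, a client with a retention rule supplies only one rescaled gradient, however many groups it has, whereas $G$ has $d$ free components.

## 3 Retraining Algorithms

### 3.1 Fixed-Weight Aggregation

We study PFL with population gradients and one local step:

$$
\theta^{t+1}=\Pi_\Theta\big(\theta^t-\eta F(\theta^t)\big). \tag{3}
$$

Since $\mathcal L(\theta;\cdot)$ is convex, the fixed points of (3) are the PS points. We say that PFL *settles* if, from every initial point, the distance from $\theta^t$ to the set of PS points tends to zero. With $R$ unprojected local steps, a round equals $\theta-\eta RF(\theta)+O(\eta^2)$, so the same field governs small learning rates.

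Unconstrained repeated risk minimization (RRM) is the map $\theta\mapsto\theta-H(\theta)^{-1}F(\theta)$, where $H=\sum_i\alpha_i\sum_k\nu_k(\ell_i)\nabla^2\ell_{i,k}$.

### 3.2 Pooled Aggregation

For a retention rule, let $W$ be a primitive of $w$. Then

$$
F_i=\frac{\nabla V_i}{Z_i},\qquad V_i=\sum_kW(\ell_{i,k}),\qquad Z_i=\sum_kw(\ell_{i,k}). \tag{4}
$$

Suppose each client also reports the scalar $Z_i(\theta^t)$, and the server uses weights proportional to $\alpha_iZ_i$. The field becomes $\nabla(\sum_i\alpha_iV_i)/\sum_i\alpha_iZ_i$, which is the retraining field of a single pooled population. Its stable points generally differ from those of (3).

## 4 Performance Analysis

We make two assumptions. Proofs are in the Appendix.

**Assumption 1 (Least squares).** Each group risk has the form $(\theta-m)^\top S(\theta-m)+\sigma^2$, with $S\succ0$ and $\sigma>0$.

Every such function occurs: take $X\sim\mathcal N(0,S)$ and let $Y$ be $m^\top X$ plus independent $\mathcal N(0,\sigma^2)$ noise.

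**Assumption 2 (Smoothness).** The rule $\nu$ is smooth and $K\ge2$. Retention functions are smooth on $(0,\infty)$.

### 4.1 Descent and approximation lemmas

**Lemma 1.** If $F=\nabla V/Z$ with $V$ smooth and $Z>0$ continuous, then PFL settles for all small $\eta$. If instead $DF+DF^\top\succ0$ on $\Theta$, then for all small $\eta$ PFL converges linearly to a unique PS point.

By (4), a single client settles for every retention function, and so does pooled aggregation.

**Lemma 2 (Positive ridge approximation).** Let $\mathcal G$ be a set of smooth curves $g:\mathbb R\to\mathbb R^m$, each with $\|g(t)\|=O(t^2)$ as $|t|\to\infty$. Suppose that for every nonzero $p\in\mathbb R^m$, some $p^\top g$ is not convex and some $p^\top g$ is not a polynomial. Then the convex cone generated by all constant maps and the maps

$$
\theta\mapsto g(t+a^\top\theta),\qquad g\in\mathcal G,\ t\in\mathbb R,\ a\in\mathbb R^d,
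$$

is dense in $C^r(\mathbb B;\mathbb R^m)$ for every $r$.

A nonconstant function that is $o(|t|)$ is neither convex nor a polynomial. We will often verify the hypothesis this way.

**Lemma 3 (Corrugation).** The fields $\nabla U+\psi\nabla V$, with $U,\psi,V$ smooth scalar functions, are dense in $C^0(\mathbb B;\mathbb R^d)$.

### 4.2 Convergence analysis

Consider two conditions on a rule, each required at every $x\in(0,\infty)^K$:

- **(P)** The Jacobian $D\nu(x)$ is symmetric.
- **(M)** $A(x):=\operatorname{diag}\!\big(\tfrac{\nu_k(x)}{2x_k}\big)+\tfrac12\big(D\nu(x)+D\nu(x)^\top\big)\succeq0$.

**Theorem 1 (Classification).** Under Assumptions 1 and 2:

(a) If (P) or (M) holds, then in every federation PFL settles for all small $\eta$. Under (M), the PS point is unique and convergence is linear.

(b) If neither holds, the rule is universal. In particular, there is a federation on a disc in $\mathbb R^2$ in which PFL fails to settle for every small $\eta$.

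(c) In case (b), RRM is universal too. Given $\mathbb B,r,G,\delta$, for every small $\lambda>0$ some federation satisfies $\|\lambda^{-1}H^{-1}F-G\|_{C^r(\mathbb B)}\le\delta$.

*Discussion of Theorem 1.* Condition (P) makes every retraining field a gradient, and condition (M) makes every retraining field monotone. No rule has intermediate behavior: if each condition fails at even one point, arbitrary dynamics are possible. The rule $\nu_k=x_k/(x_1+x_2)$, which favors the worse-served group, satisfies (M) but not (P). Among retention rules, (M) adds no further cases.

**Corollary 1.** For every $K\ge2$, a retention rule is universal if and only if $w$ is not exponential. In particular, rule (1) is universal.

Theorem 1 does not bound the number of clients. The next result does.

**Theorem 2 (Number of clients).** Let $d\ge2$ and let $w$ be a retention function that is not exponential. Then:

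(a) $2\le N^*(w,d)\le d+1$.

(b) $N^*(w,d)=d+1$ if and only if $\sqrt x\,w(x)$ is nondecreasing.

(c) $N^*(w,d)=2$ if $\sqrt x\,w(x)\to0$ as $x\to\infty$.

Consequently, for $w(x)=(x+c)^{-\beta}$ with $c\ge0$,

$$
N^*(w,d)=\begin{cases}d+1,&0<\beta\le1/2,\\ 2,&\beta>1/2.\end{cases}
$$

*Discussion of Theorem 2.* For $\beta\le1/2$, every $V_i$ is convex, and convexity forces the number of clients to grow with $d$. For $\beta>1/2$, one client can make $V_i$ and $Z_i$ oscillate independently. The product of these oscillations carries the desired field, and a second client cancels the large gradient left over.

Uniform approximation suffices to track trajectories of $\dot\theta=-G(\theta)$ in $\mathbb B$ over any fixed horizon, by Grönwall's inequality. It also suffices for the failure to settle in Theorem 1(b). Part (c) cannot hold in $C^1$ for large $d$. By (4), $DF-DF^\top$ has rank at most $2N$, so approximating all linear fields in $C^1$ requires $N\ge\lfloor d/2\rfloor$.

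### 4.3 Discussion

**Relation to the performative risk.** The analysis of ProFL assumes that $\mathcal L$ satisfies the Polyak–Łojasiewicz (PL) condition. This assumption does not restrain PFL.

**Theorem 3.** Consider rule (1). For every smooth function $U$, the federation in (2) can be chosen so that also $\|\lambda^{-1}\mathcal L-U-u_0\|_{C^r(\mathbb B)}\le\delta$ for some constant $u_0$.

Take $U=\|\theta\|^2/2$, $r=2$ and $\delta$ small. Then $\mathcal L$ is strongly convex on $\mathbb B$, and hence PL, whatever the field $G$.

**Computational complexity.** Pooled aggregation restores convergence by changing the target. The original target is hard to reach by any method.

**Theorem 4.** Fix a rule that satisfies neither (P) nor (M). There is a constant $\kappa>0$ such that finding a $(\kappa/d)$-stable point is PPAD-hard for federations with $\Theta=[0,1]^d$, $O(d)$ clients, and rational weights and risk coefficients.

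## 5 An Explicit Case Study

A small instance of rule (1) already fails to converge. Take $d=N=K=2$, $\alpha_1=\alpha_2=1/2$ and $c=1$, and drop the constraint on $\theta$. Set

$$
\ell_{i,k}(\theta)=\|C\theta-m_{i,k}\|^2+1,\qquad C=\begin{pmatrix}6&12\\-1&-1\end{pmatrix},
$$

with $m_{1,1}=(-4,-2)$, $m_{1,2}=(2,-2)$ and $m_{2,k}=-m_{1,k}$. The four groups differ only in their regression coefficients.

**Proposition 1.** In this instance the origin is the only PS point. For every $\eta>0$, PFL converges only from a Lebesgue-null set of initial points. Every solution of $\dot\theta=-F(\theta)$ with $\theta(0)\neq0$ approaches a periodic orbit.

## 6 Conclusion and Future Work

We classified the smooth contribution rules under which federated least-squares retraining always settles. Among retention rules, only the exponential ones have this property. With the retention function of the ProFL benchmark, two clients can emulate any dynamics in any dimension.

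Several questions remain. Our results concern population gradients, and the approximation theorems give no bound on the scale $\lambda$ or, in Theorem 2, on the number of groups. When $\sqrt x\,w(x)$ is neither nondecreasing nor vanishing at infinity, we prove only $2\le N^*\le d$. We also do not know whether Theorem 4 holds with a bounded number of clients.

## Appendix A: Proofs

When taking closures, we allow any convex quadratic with positive infimum as a group risk, including a positive constant. Adding $\epsilon\|\theta\|^2$ restores Assumption 1, and all client quantities converge in $C^r(\mathbb B)$ as $\epsilon\to0$. We also allow positive client weights with any sum, since normalizing them only changes $\lambda$.

### A.1 Proof of Theorem 1

**Part (a).** Under (P), $\nu=\nabla\Psi$ for a smooth $\Psi$ on the orthant. Hence $F=\nabla\sum_i\alpha_i\Psi(\ell_i)$, and Lemma 1 applies.

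Under (M), fix $u\ne0$ and put $\xi_k=u^\top\nabla\ell_{i,k}(\theta)$. The quadratic $t\mapsto\ell_{i,k}(\theta+tu)$ has negative discriminant, so $u^\top\nabla^2\ell_{i,k}\,u>\xi_k^2/(2\ell_{i,k})$. Therefore

$$
u^\top DF_i\,u=\sum_k\nu_k\,u^\top\nabla^2\ell_{i,k}\,u+\xi^\top D\nu\,\xi>\xi^\top A(\ell_i)\,\xi\ge0,
$$

and Lemma 1 applies again.

**Part (b).** Let $\mathcal C$ be the closed convex cone generated by client fields in $C^r(\mathbb B;\mathbb R^d)$. We show that $\mathcal C$ is the whole space.

*Step 1: $\mathcal C$ contains all smooth gradients.* Let $\gamma=(\gamma_1,\dots,\gamma_K)$ consist of convex quadratics on $\mathbb R$ with positive infima. Let $g_\gamma$ be a primitive of $f_\gamma(t)=\nu(\gamma(t))^\top\gamma'(t)$. Then $g_\gamma=O(t^2)$, and the client with risks $\gamma(t+a^\top\theta)$ has field $\nabla_\theta\, g_\gamma(t+a^\top\theta)$.

Since (M) fails, there are $x,\xi$ with $\xi^\top A(x)\xi<0$. For $\epsilon>0$, take

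$$
\gamma_k(t)=x_k+\xi_kt+(1+\epsilon)\frac{\xi_k^2t^2}{4x_k}. \tag{5}
$$

These have positive infima, and for small $\epsilon$,

$$
f_\gamma'(0)=\xi^\top A(x)\xi+\epsilon\sum_k\frac{\nu_k(x)\xi_k^2}{2x_k}<0.
$$

So $g_\gamma$ is not convex. If it were a polynomial, its growth would make it a strictly concave quadratic. This is impossible, because $f_\gamma(t)\ge-\max_k|\xi_k|$ for $t\ge0$. Finally, the choice $\gamma_k=1+t^2$ for all $k$ gives the primitive $t^2$, whose negative is not convex. Lemma 2 in $C^{r+1}$ now proves the claim.

*Step 2: a separating functional vanishes on $\mathcal C$.* Suppose $\mathcal C$ is not the whole space. By Hahn–Banach, some nonzero continuous linear functional $\Lambda$ is nonnegative on $\mathcal C$. By Step 1, it vanishes on smooth gradients.

If $E$ is a client field and $O$ is orthogonal, then $E^O(\theta)=O^\top E(O\theta)$ is a client field. The Haar average of $E^O$ commutes with all orthogonal maps, so it has the form $\phi(\|\theta\|)\theta$ away from the origin. Its Jacobian is symmetric there, and hence everywhere by continuity, so it is a gradient. Thus the continuous nonnegative function $O\mapsto\Lambda(E^O)$ has mean zero. It vanishes identically, and $\Lambda(E)=0$.

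*Step 3: this forces (P).* Fix $j\ne k$ and put $\Omega_{jk}=\partial_j\nu_k-\partial_k\nu_j$. For any $x$ in the orthant, $t\in\mathbb R$ and $a\in\mathbb R^d$, let $y(\theta)=x+(t+a^\top\theta)^2e_k$. Let $q(\theta)$ be the square of an affine function. For $\tau\ge0$, consider the client with risk vector $y+\tau qe_j$. The right derivative of its field at $\tau=0$ is

$$
q\,\partial_j\nu_k(y)\nabla y_k+\nu_j(y)\nabla q=\nabla\big(q\,\nu_j(y)\big)+q\,\Omega_{jk}(y)\nabla y_k.
$$

By Step 2, $\Lambda$ annihilates the last term. Every linear function $b^\top\theta$ is a difference of two such squares $q$. With $\zeta(t)=2t\,\Omega_{jk}(x+t^2e_k)$, we obtain

$$
\Lambda\big[(b^\top\theta)\,\zeta(t+a^\top\theta)\,a\big]=0\quad\text{for all }a,b,t.
$$

Replace $a$ by $sa$, divide by $s$, and differentiate $n$ times at $s=0$. This gives, for all $n\ge0$,

$$
\zeta^{(n)}(t)\;\Lambda\big[(b^\top\theta)(a^\top\theta)^na\big]=0. \tag{6}
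$$

Modulo a gradient, $(n+1)(b^\top\theta)(a^\top\theta)^na$ equals $-(a^\top\theta)^{n+1}b$. The latter fields and the constants span the polynomial fields, which are dense. Since $\Lambda\ne0$, the second factor in (6) is nonzero for some $n,a,b$.

For this $n$, every $\zeta$ is an odd polynomial of degree at most $n$, whatever $x,j,k$ are. So $\Omega_{jk}$ is a polynomial of degree at most $n$ in $x_k$. By antisymmetry, the same holds in $x_j$. By interpolation, it is a polynomial in $(x_j,x_k)$ once the other coordinates are fixed. Then

$$
I(s,s')=\int_1^{1+s}\!\!\int_1^{1+s'}\Omega_{jk}\,dx_k\,dx_j
$$

is a polynomial divisible by $ss'$. Since $0\le\nu_j,\nu_k\le1$, integrating the two derivatives gives $|I|\le s+s'$ for $s,s'\ge0$. A nonzero polynomial of degree at least two cannot obey this bound on the quadrant. Hence $I=0$ and $\Omega_{jk}=0$. This is (P), a contradiction, so the rule is universal.

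*Step 4: failure to settle.* Let $\Theta=\mathbb B$ be the disc of radius $2$, and take

$$
G(\theta)=(\|\theta\|^2-1)\theta+(-\theta_2,\theta_1).
$$

Choose $F$ with $\|\lambda^{-1}F-G\|\le1/4$ on $\Theta$. The radial component of $G$ is $6$ on the boundary, so $F$ points outward there and no boundary point is stable. Since $\|G(\theta)\|\ge\|\theta\|$, every PS point has norm at most $1/4$.

For $1/2\le\|\theta\|\le3/4$, the radial component of $G$ is at most $-21/64$. Hence $\theta^\top F(\theta)<0$ there, and (3) does not decrease the norm. If $\eta\max_\Theta\|F\|\le1/4$, the annulus $1/2\le\|\theta\|\le2$ is therefore invariant, and PFL does not settle.

**Part (c).** Work in the closed cone generated by the pairs $(F,H)$ of single clients. Take $\gamma$ from (5), and put $\mu=-f_\gamma'(0)>0$ and $h=\nu(x)^\top\gamma''\ge0$. Give weight $1/(2\tau^2)$ to each of the two clients with risks $\gamma(\pm\tau\theta_j)$. As $\tau\to0$, their combined pair tends to $(-\mu\theta_je_j,\;he_je_j^\top)$.

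Sum over $j$ and add a client whose groups all have risk $1+\mu\|\theta\|^2/2$. The result is $(0,(h+\mu)I_d)$, so $(0,I_d)$ lies in the closed cone.

By (b), some pair $(F_0,H_0)$ in the cone has $\|F_0-G\|_{C^r}<\delta/2$. The pair $(F_0,H_0+\lambda^{-1}I_d)$ is in the closed cone, and

$$
\lambda^{-1}(H_0+\lambda^{-1}I_d)^{-1}F_0=(I_d+\lambda H_0)^{-1}F_0\to F_0\quad\text{in }C^r\text{ as }\lambda\to0.
$$

For each small $\lambda$, approximate this pair by a weighted federation. Normalizing the weights does not change $H^{-1}F$. ∎

### A.2 Proof of Corollary 1

Let $b=-w'/w\ge0$. For $j\ne k$ we have $\partial_j\nu_k=\nu_j\nu_kb(x_j)$. So (P) holds exactly when $b$ is constant. In that case every $F$ is a gradient, and the rule is not universal.

Otherwise, fix $x_1$ with $b(x_1)>0$ and suppose (M) holds. Since $\partial_k\nu_k\le0$, we have $0\le A_{kk}\le\nu_k/(2x_k)$. Also $A_{12}\ge\nu_1\nu_2b(x_1)/2$. The inequality $A_{12}^2\le A_{11}A_{22}$ gives

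$$
\nu_1\nu_2\,x_1x_2\,b(x_1)^2\le1.
$$

Let $x_2\to\infty$ with the other coordinates fixed. As $\nu_1$ is nondecreasing in $x_2$, we get $\nu_2=O(1/x_2)$. But $A_{22}\ge0$ says that the positive function $\sqrt{x_2}\,\nu_2$ is nondecreasing in $x_2$, a contradiction. So (M) fails, and Theorem 1(b) applies. ∎

### A.3 Proof of Theorem 2

Let $\mathcal S_n$ be the closure in $C^0(\mathbb B;\mathbb R^d)$ of the positive combinations of at most $n$ client fields. Then $\mathcal S_n+\mathcal S_{n'}\subset\mathcal S_{n+n'}$.

A *client pair* is a finite sum $(V,Z)=\sum_k\pi_k\,(W(\ell_k),w(\ell_k))$ with masses $\pi_k>0$. Its field $\nabla V/Z$ lies in $\mathcal S_1$. Indeed, rational masses are realized by repeating groups, and real masses follow by continuity.

Let $\mathcal K$ be the convex cone of client pairs plus arbitrary constants, and let $\overline{\mathcal K}$ be its closure in $C^1(\mathbb B;\mathbb R^2)$. A group of constant risk raises $Z$ by any positive constant without changing $\nabla V$. So for $(V,Z)\in\mathcal K$ and all large $\Gamma$,

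$$
\mathcal S_1\ni\frac{\Gamma^2\nabla V}{\Gamma+Z}=\Gamma\nabla V-Z\nabla V+O(1/\Gamma). \tag{7}
$$

For some $s>0$, the function $w(t^2+s)$ is bounded and nonconstant. By Lemma 2,

$$
\text{the second components of }\mathcal K\text{ are dense in }C^0(\mathbb B). \tag{8}
$$

*Step 1: one client is not enough.* Let $G=(-\theta_2,\theta_1,0,\dots,0)$. Suppose $\lambda^{-1}\nabla V/Z$ is within $1/2$ of $G$ on the unit circle of the first two coordinates. Then $V$ increases strictly all the way around that circle, which is impossible. Thus $N^*\ge2$.

*Step 2: if $\sqrt x\,w(x)$ is not nondecreasing, one client can cancel any gradient.* There is an $x$ with $w(x)+2xw'(x)<0$. Consider $g(t)=W(t^2+s)$, which is $O(t^2)$ and satisfies

$$
g''(t)=2w(t^2+s)+4t^2w'(t^2+s).
$$

For small $s>0$, this is positive at $t=0$ and negative at $t^2=x-s$. Hence $g$ is neither convex nor concave, and by its growth it is not a polynomial. By Lemma 2, the first components of $\mathcal K$ are dense in $C^1(\mathbb B)$. Dividing (7) by $\Gamma$ shows that $\mathcal S_1$ contains every smooth gradient.

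Now apply (7) to $n$ pairs $(V_j,Z_j)\in\mathcal K$, and add the field $\nabla(U-\Gamma\sum_jV_j)\in\mathcal S_1$. Letting $\Gamma\to\infty$ gives

$$
\nabla U-\sum_{j=1}^nZ_j\nabla V_j\in\mathcal S_{n+1} \tag{9}
$$

for every smooth $U$. By continuity, (9) also holds for pairs in $\overline{\mathcal K}$.

*Step 3: proof of (c).* If $\sqrt x\,w(x)\to0$, then Step 2 applies and $W(x)=o(\sqrt x)$. So the curves

$$
g_s(t)=\big(W(t^2+s),\,w(t^2+s)\big),\qquad s>0,
$$

are $o(|t|)$. For $p\ne0$, the function $p_1W+p_2w$ is nonconstant, since $p_1w+p_2w'\equiv0$ would make $w$ exponential. Hence some $p^\top g_s$ is nonconstant.

By Lemma 2, $\overline{\mathcal K}$ contains all smooth pairs. By (9) with $n=1$, $\mathcal S_2$ contains every field $\nabla U+\psi\nabla V$. Lemma 3 gives $N^*=2$.

*Step 4: if $\sqrt x\,w(x)$ is not nondecreasing, then $N^*\le d$.* Take one group with risk $x\pm\tau\theta_j+\tau^2\theta_j^2/x$ and mass $1/\tau$. Subtracting constants and letting $\tau\to0$ gives $\pm\theta_j\,(w(x),w'(x))\in\overline{\mathcal K}$. Since $w'/w$ is nonconstant, the vectors $(w(x),w'(x))$ span $\mathbb R^2$. Thus $(\theta_j,0)\in\overline{\mathcal K}$.

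Given $(V_j,Z_j)\in\mathcal K$ for $j=2,\dots,d$, apply (9) to the pairs $T^{-1/2}(V_j+T\theta_j,Z_j)$ and let $T\to\infty$. This gives

$$
\nabla U-\sum_{j=2}^dZ_je_j\in\mathcal S_d.
$$

For a smooth $G$, choose $U$ with $\partial_1U=G_1$, and match the other components by (8). Hence $G\in\mathcal S_d$.

*Step 5: if $\sqrt x\,w(x)$ is nondecreasing, then $N^*\le d+1$.* In this case $\sqrt{x/y}\le w(y)/w(x)\le1$ for $y\ge x$. Fix $v\in\mathbb R^d$, and take a group with risk $(T+v^\top\theta)^2+1$ and mass $1/(2Tw(T^2))$. As $T\to\infty$, its contribution to $(\nabla V,Z)$ tends uniformly to $(v,0)$.

Adding this group to a client pair shows that $(\nabla V+v)/Z\in\mathcal S_1$. Scaling $v$ up and the field down gives $v/Z\in\mathcal S_1$. In particular, $\mathcal S_1$ contains all constant fields. For $(V_j,Z_j)\in\mathcal K$ and large $\Gamma$, it follows that

$$
\mathcal S_{d+1}\ni\sum_{j=1}^d\frac{\Gamma^2e_j}{\Gamma+Z_j}-\Gamma\sum_{j=1}^de_j=-\sum_{j=1}^dZ_je_j+O(1/\Gamma).
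$$

By (8), $\mathcal S_{d+1}$ contains every continuous field.

*Step 6: in the same case, $N^*>d$.* By the discriminant bound in A.1,

$$
\nabla^2[W(\ell)]=w(\ell)\nabla^2\ell+w'(\ell)\nabla\ell\nabla\ell^\top\succeq\Big(\frac{w(\ell)}{2\ell}+w'(\ell)\Big)\nabla\ell\nabla\ell^\top\succeq0.
$$

So each $V_i$ is convex. If $N\le d$, choose a unit vector $u$ orthogonal to $\nabla V_1(0),\dots,\nabla V_{N-1}(0)$, with the sign that makes $u^\top\nabla V_N(0)\ge0$. Convexity gives $u^\top\nabla V_i(u)\ge0$ for all $i$, so $u^\top F(u)\ge0$. Therefore $\lambda^{-1}F$ is at distance at least $1$ from $G(\theta)=-\theta$ on the unit ball.

Steps 1 and 4–6 prove (a) and (b). ∎

### A.4 Proof of Theorem 3

Under (1), write $L_k=\ell_k+c$ for the two groups of a client. Its field is $\nabla(L_1L_2)/(L_1+L_2)$, and its performative risk is $2L_1L_2/(L_1+L_2)-c$.

Take $b>c$, $L_1=b(1+2t^2)$ and $L_2=b$, where $t$ is any affine function of $\theta$. The field is the gradient of $b\log(1+t^2)$, and the risk is $-b/(1+t^2)$ plus a constant. Every nonzero linear combination of these two functions of $t$ is nonconstant and $o(|t|)$.

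Apply Lemma 2 with $m=2$ in $C^{r+1}$. It shows that the closed cone generated by the pairs $(F,\mathcal L+\text{const})$ contains $(0,U')$ for every smooth $U'$. By Corollary 1, the cone contains a pair $(F_0,\mathcal L_0)$ with $F_0$ within $\delta/2$ of $G$. Add to it a $\delta/2$-approximation of $(0,U-\mathcal L_0)$. ∎

### A.5 Proof of Theorem 4

We reduce from Pure-Circuit. An instance has $d$ nodes, each the output of exactly one gate, and the nodes of a gate are distinct. A solution assigns values in $\{0,1,\bot\}$ subject to these constraints:

- NOT$(u\to v)$: if $u\in\{0,1\}$, then $v=1-u$.
- NOR$(u,v\to o)$: if $u=v=0$, then $o=1$. If $u=1$ or $v=1$, then $o=0$.
- PURIFY$(u\to v,o)$: at least one output is in $\{0,1\}$. If $u\in\{0,1\}$, then $v=o=u$.

The problem is PPAD-complete even when every node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

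Give each gate type an affine field on its two or three coordinates. The input components are zero, and the output components are

$$
\begin{aligned}
\text{NOT:}\quad&G_v=\theta_u-\tfrac12,\\
\text{NOR:}\quad&G_o=\theta_u+\theta_v-\tfrac12,\\
\text{PURIFY:}\quad&G_v=\tfrac14-\theta_u,\qquad G_o=\tfrac34-\theta_u.
\end{aligned}
$$

By Theorem 1 and continuity, each field is within $1/64$ on the unit cube of a positive combination of client fields with rational data. These three gadgets depend only on the rule.

Place one gadget on the coordinates of each gate, and let $G$ be the sum of the affine fields. There are $O(d)$ clients, with total weight $\omega\le C_1d$. Each coordinate occurs in two gates, so each component of $\omega F-G$ is at most $1/32$ in absolute value.

To satisfy Assumption 1, add $c_0d^{-2}\|\theta\|^2$ to every group risk. The risk vectors range over a fixed compact subset of the orthant, on which $\nu$ is Lipschitz. So each component of each client field changes by $O(c_0/d)$. For a small rational constant $c_0$, we then have $\|\omega F-G\|_\infty\le1/16$. Moreover, the second derivative of $\omega\mathcal L(\theta;\cdot)$ along any coordinate is at most a constant $C_2\ge1$.

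Let $\kappa<1/(512C_1C_2)$, and let $\theta$ be $(\kappa/d)$-stable. Suppose $G_v(\theta)\ge1/8$ and $\theta_v>1/8$. Lowering coordinate $v$ by $1/(16C_2)$ is feasible and lowers $\omega\mathcal L(\theta;\cdot)$ by at least $1/(512C_2)$. This exceeds $\omega\kappa/d$, a contradiction. Together with the symmetric argument,

$$
G_v\ge\tfrac18\Rightarrow\theta_v\le\tfrac18,\qquad G_v\le-\tfrac18\Rightarrow\theta_v\ge\tfrac78.
$$

Decode $[0,1/8]$ as $0$, $[7/8,1]$ as $1$, and all other values as $\bot$. The two implications give the NOT and NOR constraints, and the PURIFY constraint on inputs $0$ and $1$. For an arbitrary PURIFY input, either $G_o\ge1/4$ or $G_v\le-1/4$, so one output is in $\{0,1\}$. ∎

### A.6 Proof of Proposition 1

Write $(x,y)=C\theta$ and $A_\pm=(x\pm1)^2+(y\pm2)^2+11$. The values $\ell_{i,k}+1$ are $A_+\pm6(x+1)$ for client 1 and $A_-\mp6(x-1)$ for client 2. By the field formula in A.4, $F(\theta)=C^\top\Phi(C\theta)$, where

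$$
\Phi(x,y)=\Big(2x-\frac{18(x+1)}{A_+}-\frac{18(x-1)}{A_-},\;2y\Big).
$$

A zero has $y=0$, and

$$
\Phi_1(x,0)=\frac{2x(x^4+10x^2+4)}{x^4+28x^2+256}.
$$

So the origin is the only zero. Differentiating,

$$
D\Phi(0)=\begin{pmatrix}1/32&9/16\\0&2\end{pmatrix},\qquad DF(0)=C^\top D\Phi(0)\,C=\begin{pmatrix}-1/4&7/8\\-5/2&-1/4\end{pmatrix}.
$$

The eigenvalues of $DF(0)$ are $(-1\pm i\sqrt{35})/4$. Those of $I_2-\eta DF(0)$ have squared modulus $1+\eta/2+9\eta^2/4>1$. The origin is thus repelling, so a convergent orbit must hit it in finitely many steps. The update map is real analytic, and its Jacobian determinant is not identically zero. It therefore pulls null sets back to null sets, which proves the second claim.

Finally, $F(\theta)-2C^\top C\theta$ is bounded, so forward orbits of $\dot\theta=-F$ are bounded. The only equilibrium is a source, so it is not in the limit set of any other orbit. The Poincaré–Bendixson theorem gives the last claim. ∎

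### A.7 Proofs of the Lemmas

**Proof of Lemma 1.** Let $\nabla V$ be $L$-Lipschitz on $\Theta$, and put $\Delta=\theta^{t+1}-\theta^t$. The projection inequality gives $\eta F(\theta^t)^\top\Delta\le-\|\Delta\|^2$. Hence

$$
V(\theta^{t+1})\le V(\theta^t)-\Big(\frac{\min_\Theta Z}{\eta}-\frac L2\Big)\|\Delta\|^2.
$$

For small $\eta$ the steps tend to zero, so every limit point is a fixed point of (3). Compactness gives the first claim.

In the second case, compactness makes $F$ both $\mu$-strongly monotone and $L$-Lipschitz on $\Theta$, for some $\mu,L>0$. For small $\eta$, (3) contracts squared distances by the factor $1-2\eta\mu+\eta^2L^2<1$. ∎

**Proof of Lemma 2.** Let $\mathcal C$ be the closure of the cone. Suppose it contains all polynomial maps of degree below $n$, which holds for $n=1$. Subtract from $g(t+\tau a^\top\theta)$ its Taylor polynomial of degree $n-1$, divide by $\tau^n$, and let $\tau\downarrow0$. This shows that $(a^\top\theta)^ng^{(n)}(t)\in\mathcal C$. So the closed convex cone

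$$
\mathcal A=\{v\in\mathbb R^m:\ (a^\top\theta)^nv\in\mathcal C\text{ for all }a\}
$$

contains every $g^{(n)}(t)$. If $\mathcal A\ne\mathbb R^m$, some $p\ne0$ is nonnegative on $\mathcal A$. There are three cases.

- If $n$ is odd, then $\mathcal A=-\mathcal A$, so every $p^\top g$ is a polynomial.
- If $n=2$, every $p^\top g$ is convex.
- If $n\ge4$ is even, put $\phi=p^\top g$, so that $\phi^{(n)}\ge0$. Take a smooth, compactly supported $\chi\ge0$ equal to one on $[-1,1]$. Then
$$
\int_{-T}^T\phi^{(n)}\le\int\phi^{(n)}(t)\chi(t/T)\,dt=T^{-n}\int\phi(t)\chi^{(n)}(t/T)\,dt=O(T^{3-n}).
$$
Hence $\phi^{(n)}=0$, and every $p^\top g$ is a polynomial.

Each case contradicts the hypothesis, so $\mathcal A=\mathbb R^m$. The powers $(a^\top\theta)^n$ span the homogeneous polynomials of degree $n$, which completes the induction. Polynomial maps are dense in $C^r(\mathbb B;\mathbb R^m)$. ∎

**Proof of Lemma 3.** Given smooth $U,\psi,V,\phi$ and an index $j$, put $z=n^2\theta_j$ and

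$$
\psi_n=\psi+\frac{2\phi\cos z}{n},\qquad V_n=V+\frac{\sin z}{n},\qquad U_n=U-\frac{\psi\sin z}{n}-\frac{\phi\sin 2z}{2n^2}.
$$

Using $2\cos^2z=1+\cos2z$, we find

$$
\nabla U_n+\psi_n\nabla V_n=\nabla U+\psi\nabla V+\phi e_j+\frac{2\phi\cos z\,\nabla V-\sin z\,\nabla\psi}{n}-\frac{\sin2z\,\nabla\phi}{2n^2}.
$$

The last two terms tend to zero uniformly on $\mathbb B$. Hence the closure of the set of fields $\nabla U+\psi\nabla V$ is invariant under adding $\phi e_j$. It contains $0$, so it contains every smooth field, and therefore every continuous one. ∎
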